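# An oracle inequality for crossvalidated conditional densities in time series

Claude

*Autonomous unpublished manuscript*

## Summary

We study the leave-one-out rule of Fan & Yim (2004) for the double-kernel local linear estimator of a conditional density. Their theorem concerns the mean of the criterion at one bandwidth, for independent data. We show that the criterion itself, less a term free of the bandwidths, equals the average squared error up to a small relative error and a boundary term, simultaneously over a continuum of bandwidths. The data may come from a Markov chain, without stationarity or mixing, or from a geometrically absolutely regular series. We require bounded conditional densities, a covering condition that is weaker than Hölder continuity and cannot be dropped, and a very smooth kernel, such as the Gaussian, for the regressor. The bandwidths must keep the local fits numerically stable and satisfy polylogarithmic restrictions. The boundary term vanishes if the fit uses only regressors from the interval of interest, and an oracle inequality with leading constant close to one follows. If the design also obeys a law of large numbers, with no rate required, the rule is asymptotically optimal in integrated squared error over an explicit range of bandwidths.

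*Some key words*: Asymptotic optimality; Bandwidth selection; Conditional density function; Crossvalidation; Martingale; Null recurrence; Transition density.

## 1. Introduction

Forecast intervals, measures of financial risk and likelihoods of Markov models are all computed from conditional densities. The double-kernel local linear estimator of Fan et al. (1996) estimates such a density directly, at the price of two bandwidths. Fan & Yim (2004) proposed choosing both by the least-squares crossvalidation of Rudemo (1982) and Bowman (1984). Their applications are to interest rates, but their theorem is for independent pairs, and it concerns only the conditional mean of the criterion at a given bandwidth. It does not say how the selected estimator performs.

For independent data much more is known. Stone (1984) proved that crossvalidation is asymptotically optimal for bounded marginal densities. Youndjé et al. (1994) and Hall et al. (2004) obtained optimality results for local constant estimators of smooth conditional densities. For dependent data, Hart & Vieu (1990) treated marginal densities, and Härdle & Vieu (1992) and Xia & Li (2002) treated regression, all under stationarity and mixing conditions. Burman & Nolan (1992) considered prediction functions of stationary Markov processes.

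Oracle inequalities for conditional densities with dependent data have been obtained for other procedures. Lacour (2007) and Akakpo & Lacour (2011) used penalised least squares under mixing assumptions. Sart (2014) allowed any homogeneous Markov chain. His bound, in Hellinger loss, is for estimators selected by tests, and loses a constant and a logarithmic factor. Delattre & Gaïffas (2011) analysed Lepski's rule for regression with martingale errors. From the last two papers we take the idea of measuring error at the observed design points and using martingales in place of mixing. We know of no optimality theorem for the Fan–Yim rule with dependent data.

The aim of this paper is to supply one. For bounded conditional densities satisfying a covering condition, Theorem 1 compares the realised criterion with the realised loss, uniformly over bandwidths that give stable local fits. The regressors may depend on the past in any way. Theorem 2 adds a law of large numbers for the design, and gives almost sure optimality in integrated squared error over an explicit range. It covers positive recurrent chains with no mixing rate, and some null recurrent chains.

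The difficulty is that the leave-one-out estimate at time $i$ uses later regressors, which depend on the response that was left out. Thus even the smoothing bias is correlated with that response. Our main observation is that a small bias forces the conditional densities at nearby design points to lie close to a space of low dimension. A theorem of Deshpande et al. (2006) lets us span that space by a few of the densities themselves. There are then few enough possibilities for martingale inequalities to cover them all.

The results have restrictions. The regressor is scalar, and its kernel must be very smooth: the Gaussian kernel used by Fan and Yim in their numerical work qualifies, but the Epanechnikov kernel does not. When regressors outside the interval of interest enter the fit, a boundary term appears. We do not optimise powers of $\log n$.

## 2. Estimation of conditional density

We observe real pairs $(X_i,Y_i)$, $i=1,\ldots,n$, and wish to estimate a conditional density $g(y|x)$ for $x\in[a,b]$. The fit uses the pairs with $X_j$ in a given interval $J\supseteq[a,b]$. Fan & Yim (2004) take $J=\mathbb R$; the choice $J=[a,b]$ is also natural, since local linear fits adapt to boundaries.

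Let $K$ and $W$ be kernels, $K_{h_2}(y)=K(y/h_2)/h_2$ and $h=(h_1,h_2)$. Put $u_j=(X_j-x)/h_1$, $z_j=(1,u_j)^{\rm T}$ and $e_1=(1,0)^{\rm T}$. With sums over $X_j\in J$, the estimator is

$$
\hat g_h(y|x)=\sum_j w_j(x)K_{h_2}(Y_j-y),\qquad w_j(x)=e_1^{\rm T}S(x)^{-1}z_jW(u_j),\qquad S(x)=\sum_jW(u_j)z_jz_j^{\rm T}. \tag{2·1}
$$

The weights sum to one. If $H_i=w_i(X_i)$, the estimator computed without the $i$th pair satisfies the usual deletion formula

$$
(1-H_i)\,\hat g_{h,-i}(y|X_i)=\hat g_h(y|X_i)-H_iK_{h_2}(Y_i-y). \tag{2·2}
$$

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$. Let $g_i=g(\cdot|X_i)$, let $\mathcal I=\{i:X_i\in[a,b]\}$, and let $n_0$ be the size of $\mathcal I$. The average squared error,

$$
\mathrm{ASE}(h)=n^{-1}\sum_{i\in\mathcal I}\|\hat g_h(\cdot|X_i)-g_i\|^2,
$$

is the second of the two losses considered by Fan and Yim. It needs no marginal density for the regressor.

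## 3. Bandwidth selection

### 3·1. *The crossvalidation criteria*

The criterion is

$$
\mathrm{CV}(h)=n^{-1}\sum_{i\in\mathcal I}\{\|\hat g_{h,-i}(\cdot|X_i)\|^2-2\hat g_{h,-i}(Y_i|X_i)\}. \tag{3·1}
$$

The variant $\mathrm{CV}^*(h)$ has $\hat g_h$ in place of $\hat g_{h,-i}$ in the first term.

Theorem 1 of Fan & Yim (2004) states that, for independent pairs, the two terms of (3·1) have the same means given the design as the corresponding terms of the integrated squared error, up to $O_P\{1/(nh_1)\}$. That remainder needs a correction. If $Y$ is independent of $X$ and has density $g$, the discrepancy in their equation (3·5) is exactly

$$
\langle K_{h_2}*g,g\rangle\{n_0/n-\mathrm{pr}(a\leqslant X\leqslant b)\},
$$

because the weights sum to one. This is of order $n^{-1/2}$, which exceeds $1/(nh_1)$ when $nh_1^2\to\infty$. To first order it does not depend on $h$, and we remove it by centring the criterion at

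$$
T_n=n^{-1}\sum_{i\in\mathcal I}\{\|g_i\|^2-2g_i(Y_i)\}.
$$

### 3·2. *An oracle inequality*

Fix a constant $A\geqslant2$ and a nonrandom upper limit $\bar h\leqslant b-a$ for $h_1$. Let $J^*$ be the part of $J$ within distance $\bar h\log n$ of $[a,b]$.

*Condition* 1. There are a number $M$ and an integer $1\leqslant q\leqslant(\log n)^A$ such that the following hold for every $i$.

(i) Given $X_i$ and all earlier pairs, $Y_i$ has a density bounded by $M$ whenever $X_i\in J^*$.

(ii) The density $g_i'$ of $Y_i$, given $X_i$ and the pairs with index at most $i-q$, satisfies $E\{I(X_i\in J^*)\int|g_i'-g_i|\}\leqslant\exp(-3\log^2n)$.

*Condition* 2. The densities $g(\cdot|x)$, $x\in J^*$, are bounded by $M$, and can be covered by $\exp\{(\log n)^A\}$ balls of radius $\exp(-\log^2n)$ in $L^2(\mathbb R)$.

*Condition* 3. The kernel $K$ is a symmetric Lipschitz density with $|K'(u)|\leqslant A/(1+|u|)$. The kernel $W$ satisfies $W(0)>0$, $0\leqslant W(u)\leqslant Ae^{-u^2/A}$ and $|W^{(k)}(u)|\leqslant A^{k+1}(k!)^A$ for all $k\geqslant0$.

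Independent pairs, and Markov chains with $Y_i=X_{i+1}$, satisfy Condition 1(ii) with $q=1$ and $g_i'=g_i$. The covering requirement holds if $x\mapsto g(\cdot|x)$ is piecewise Hölder continuous in $L^2$, with any exponent. Condition 3 allows $W$ to be Gaussian or the compactly supported kernel $\exp\{-1/(1-u^2)\}I(|u|<1)$.

Since nothing has been assumed about the design, we must exclude bandwidths at which the local fit degenerates. Let $\nu(x)$ count the $X_j\in J$ within distance $h_1\log n$ of $x$, and let $\nu^\circ(x)$ count those among them that lie in $[a,b]$. We call $h_1$ *stable* if $\mathcal I$ is nonempty and

$$
\min[\lambda_{\min}\{S(X_i)\},\ \nu^\circ(X_i)]\geqslant(\log n)^{-A}\,\nu(X_i)\qquad(i\in\mathcal I). \tag{3·2}
$$

This can be checked from the data. Let $N(h_1)=\min_{i\in\mathcal I}\nu(X_i)$ be the smallest local sample size.

Finally, let $\mathcal O$ index the $X_j\in J\setminus[a,b]$ within distance $h_1\log n$ of $[a,b]$, and define

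$$
\zeta(h_1)=n^{-1}\inf_U\sum_{j\in\mathcal O}\mathrm{dist}(g_j,U)^2,
$$

the infimum being over subspaces of $L^2(\mathbb R)$ of dimension at most $\log^2n$. If $J=[a,b]$ then $\zeta=0$. The results below are proved in the Appendix.

**Theorem 1.** *Assume Conditions 1–3. There is a constant $C$, depending only on $A$, $K$ and $W$, such that for $n\geqslant C$ the following holds with probability at least $1-\exp(-\log^2n)$. For every $h$ such that $h_1$ is stable, $n^{-A}(b-a)\leqslant h_1\leqslant\bar h$, $n^{-A}\leqslant h_2\leqslant n^A$ and*

$$
\eta(h)=(\log n)^C\{(Mh_2)^{1/2}+N(h_1)^{-1/2}\}\leqslant1,
$$

*we have*

$$
|\mathrm{CV}(h)-T_n-\mathrm{ASE}(h)|\leqslant\eta(h)\left[\mathrm{ASE}(h)+\left\{\frac{\zeta(h_1)}{nh_2}\right\}^{1/2}\right]. \tag{3·3}
$$

*The same holds for $\mathrm{CV}^*$. In particular, if $J=[a,b]$ and $\hat h$ minimises either criterion over a possibly data-dependent set $\mathcal H$ of such bandwidths, on which $\eta\leqslant\bar\eta<1$, then*

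$$
\mathrm{ASE}(\hat h)\leqslant\frac{1+\bar\eta}{1-\bar\eta}\,\inf_{h\in\mathcal H}\mathrm{ASE}(h). \tag{3·4}
$$

Inequality (3·4) has no additive remainder, and its benchmark is the best bandwidth for the sample in hand. No expansion of the bias is involved, so it remains valid when $g$ is rough or when the leading bias terms in $x$ and $y$ cancel.

### 3·3. *Integrated squared error*

To pass to the first loss of Fan and Yim we need a limiting design density.

*Condition* 4. For some filtration to which $(X_i)$ is adapted, $X_i$ has conditional density $f_i$ given the past on a compact interval $J_0$ whose interior contains $[a,b]$. Almost surely, $n_0/(\log n)^k\to\infty$ for every $k$, and $n_0^{-1}\sum_{i\leqslant n}f_i\to f$ uniformly on $J_0$, where $f$ is nonrandom, bounded and bounded away from zero.

For independent, identically distributed regressors, $f$ is a multiple of the marginal density. Define

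$$
\mathrm{ISE}(h)=\int_a^b\|\hat g_h(\cdot|x)-g(\cdot|x)\|^2f(x)\,dx .
$$

**Theorem 2.** *Let $a$, $b$, $g$, $A$ and $M$ be fixed. Assume Condition 4, and Conditions 1–3 for all large $n$, in one of the following cases:*

(i) *$J=[a,b]$ and $h^*=\bar h=b-a$;*

(ii) *$J=\mathbb R$, $\bar h=(\log n)^{-2}$ and $h^*=n_0^{-1/(2s+3)}$, where $s\geqslant0$ is such that, near each endpoint $e\in\{a,b\}$, $g(\cdot|x)$ is within $O(|x-e|^s)$ in $L^2$ of a polynomial in $x$ with coefficients in $L^2$.*

*For a sufficiently large constant $C$, let $\hat h$ minimise $\mathrm{CV}$ or $\mathrm{CV}^*$ over*

$$
\mathcal H_n=[(\log n)^C/n_0,\ h^*]\times[n^{-A},\ (\log n)^{-C}].
$$

*Then, almost surely,*

$$
\mathrm{ISE}(\hat h)\Big/\inf_{h\in\mathcal H_n}\mathrm{ISE}(h)\to1,\qquad \mathrm{ASE}(\hat h)\Big/\inf_{h\in\mathcal H_n}\mathrm{ASE}(h)\to1 .
$$

Case (ii) is exactly the estimator and criterion of Fan & Yim (2004). The value $s=0$ is always permitted. With $s=2$ the range extends to $h_1=n_0^{-1/7}$, beyond the usual optimal order $n_0^{-1/6}$.

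## 4. Examples

*Example* 1 (*Location and scale models*). Let $Y_i=\mu(X_i)+\sigma(X_i)\epsilon_i$, where $\epsilon_i$ is independent of $X_i$ and the earlier pairs, and has a fixed normal or $t$ density $p$. Suppose that $\mu$, $\sigma$ and $1/\sigma$ are measurable and bounded on $J^*$. Condition 1 holds with $q=1$. Condition 2 holds because $(\mu,\sigma)\mapsto\sigma^{-1}p\{(\cdot-\mu)/\sigma\}$ is locally Lipschitz into $L^2$. The functions $\mu$ and $\sigma$ need not be continuous, and $X_i$ may be any function of the past.

*Example* 2 (*Mixing series*). Let $(X_i,Y_i)$ be strictly stationary, with absolute regularity coefficients $\beta_{\rm mix}(k)=O\{\exp(-k^\alpha)\}$ for some $\alpha>0$. Let $g$ be the conditional density of $Y_i$ given $X_i$, and suppose that Condition 1(i) holds. By the triangle inequality, the expectation in Condition 1(ii) is at most $4\beta_{\rm mix}(q)$. We may therefore take $q=\lceil(\log n)^{3/\alpha}\rceil$, and no Markov property is needed.

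*Example* 3 (*The covering condition cannot be dropped*). Let $K$ and $W$ be Gaussian, $J=[a,b]=[0,1]$, $n=4k$ and $h=(1,n^{-1/5})$. Take $X_i=0$ for $i\leqslant k$ and $X_i=1$ for $i>2k$. For $k<i\leqslant2k$, let $X_i$ be the image of $(Y_1,\ldots,Y_k)$ under a Borel bijection from $\mathbb R^k$ to $(0,e^{-\log^2n})$. For $x$ in that interval, let $g(\cdot|x)$ be the kernel density estimate with bandwidth $h_2$ built from the sample that $x$ encodes, provided that it is bounded by one. In all other cases let $g(\cdot|x)$ be standard normal. Generate each $Y_i$ from $g(\cdot|X_i)$.

Condition 1 holds with $M=q=1$, $h_1$ is stable, and $\eta(h)\to0$. Nevertheless, we show in the Appendix that

$$
\mathrm{ASE}(h)=O_P\Big(\frac1{nh_2}\Big),\qquad \mathrm{CV}(h)-T_n-\mathrm{ASE}(h)=-\frac{\|K\|^2+o_P(1)}{nh_2}. \tag{4·1}
$$

Thus boundedness of $g$ alone does not give (3·3).

## 5. Applications

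Let $Z_0,Z_1,\ldots$ be a Markov chain with bounded transition density $p(y|x)$. For forecasting $q$ steps ahead, with $q$ fixed, put $X_i=Z_i$ and $Y_i=Z_{i+q}$. Condition 1 then holds with $g$ the $q$-step density. Although the forecast errors overlap when $q>1$, it suffices to leave out a single pair.

Suppose also that the chain is Harris recurrent with invariant measure $\pi$. Assume that $p(\cdot|x)$ is continuous on $J_0$, that $\int\sup_{y\in J_0}p(y|x)\,\pi(dx)<\infty$, and that the invariant density $\int p(\cdot|x)\,\pi(dx)$ is positive on $J_0$. The ratio limit theorem says that $\sum_i\phi(Z_i)/\sum_i\psi(Z_i)\to\pi(\phi)/\pi(\psi)$ almost surely for integrable $\phi$ and $\psi$ with $\pi(\psi)\neq0$ (Meyn & Tweedie, 2009, Ch. 17). Apply it to simple-function approximations of $x\mapsto p(\cdot|x)\in C(J_0)$, and to the norms of their errors. This gives the uniform convergence in Condition 4, with $f_i=p(\cdot|Z_{i-1})$. The required growth of $n_0$ holds for every positive recurrent chain, and also for the Gaussian random walk.

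The Cox–Ingersoll–Ross model $dZ_t=\kappa(\theta-Z_t)dt+\sigma Z_t^{1/2}dW_t$, with positive parameters and $2\kappa\theta\geqslant\sigma^2$, sampled at a fixed interval, is an instance. Its transition densities are Poisson mixtures of uniformly bounded gamma densities, with Poisson mean proportional to $x$. They are therefore bounded, and analytic in $x$ as elements of $L^2$. For $0<a<b$, Theorem 2(ii) applies with any $s$, to both the one-step and the two-step problems simulated by Fan & Yim (2004).

## Appendix

### *Proofs*

Let $n$ be large, $\tau=\exp(-\log^2n)$ and $r=\lceil\log^2n\rceil$. We write $x\lesssim y$ if $x\leqslant C(\log n)^Cy$, where the generic constant $C$ depends only on $A$, $K$ and $W$. We may assume that $Mh_2\leqslant1$, so that $M\leqslant n^A$.

A quantity is *negligible* if it is uniformly $O(n^{-k})$ for every $k$. Negligible quantities are only ever multiplied by factors bounded by powers of $n$, and the error term $\eta_0V$ defined below is at least $n^{-A-1/2}$. From Lemma 3 onwards we therefore omit them.

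Let $\mathcal K\phi=K_{h_2}*\phi$. This operator is self-adjoint, contracts the $L^2$ and supremum norms, and satisfies $\|\mathcal K\phi\|_\infty\leqslant Ch_2^{-1/2}\|\phi\|$. Put

$$
\xi_i(\phi)=\phi(Y_i)-\int\phi g_i,\qquad K^{(j)}=K_{h_2}(Y_j-\cdot),\qquad \varepsilon_j=K^{(j)}-\mathcal Kg_j .
$$

Then $\langle\varepsilon_j,\phi\rangle=\xi_j(\mathcal K\phi)$ and $\xi_i(\varepsilon_j)=\xi_j(\varepsilon_i)$.

**Lemma 1.** *Consider a nonrandom family of at most $e^L$ martingale difference sequences $(D_i)_{i\leqslant n}$ in separable Hilbert spaces, where $L\lesssim1$. Suppose that $\|D_i\|\leqslant d_i$ and $E(\|D_i\|^2\mid\text{past})\leqslant v_i$, with $d_i$ and $v_i$ predictable and at most $n^C$. With probability at least $1-\tau^2$, every sequence satisfies*

$$
\max_k\Big\|\sum_{i\leqslant k}D_i\Big\|\lesssim\Big(\sum_iv_i\Big)^{1/2}+\max_id_i+\tau .
$$

*Proof.* If $\max d_i\leqslant d$ and $\sum v_i\leqslant v$ surely, the Bennett inequality of Pinelis (1994, Theorem 3.4) shows that the left-hand side exceeds $(2vt)^{1/2}+dt$ with probability at most $2e^{-t}$. Apply this to each sequence stopped just before either bound is violated. Take $t=L+3\log^2n$, and let $d$ and $v^{1/2}$ range over the $O(\log^2n)$ numbers $2^k\tau$ between $\tau$ and $n^{C+1}$. A union bound completes the proof. □

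We mostly use the following consequence. Let $\phi_i$ be a function of $y$, possibly Hilbert-valued, that is determined by $X_i$ and the pairs with index at most $i-q$, and vanishes unless $X_i\in J^*$. Put $d_i=\sup_y\|\phi_i(y)\|$. The variables $\phi_i(Y_i)-\int\phi_ig_i'$ are martingale differences along each residue class modulo $q$, and $g_i'\leqslant M$. By Markov's inequality, outside an event of probability $n\tau^2$ they all differ from $\xi_i(\phi_i)$ by at most $d_i\tau$. Hence, for families as in Lemma 1 and up to a negligible term,

$$
\max_k\Big\|\sum_{i\leqslant k}\xi_i(\phi_i)\Big\|\lesssim\Big\{\sum_i\min\Big(d_i^2,\ M\!\int\|\phi_i(y)\|^2dy\Big)\Big\}^{1/2}+\max_id_i. \tag{A·1}
$$

We next divide the line into cells. Let $\delta=(\log n)^{-C_1}$, with $C_1$ chosen in Lemma 2. Given $h_1$, take $\Delta\in(\delta h_1/2,\delta h_1]$ of the form $2^{-k}(b-a)$. Partition the line into cells of length $\Delta$ in such a way that $[a,b]$ is a union of cells, called *inner* cells. Over all $h_1$, at most $n^C$ cells meet $J^*$.

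Write $j\in c$ if $X_j\in c\cap J^*$, and let $n_c$ be the number of such $j$. Let $t(x)$ map each cell affinely onto $[-1,1]$, and put $t_j=t(X_j)$. Two cells are *neighbours*, $c'\sim c$, if their distance is at most $(h_1\log n)/2$. Each cell has $\lesssim1$ neighbours, including itself.

An inner cell with $n_c>0$ is *active*, and $m$ is the number of active cells. In each active cell fix a design point $x_c$, and put $\nu_c=\nu(x_c)$. Then $\nu_c\geqslant N(h_1)$ and $\sum_{c'\sim c}n_{c'}\leqslant\nu_c$.

**Lemma 2.** *Let $h_1$ be stable and $c$ active. For each $c'\sim c$ there are coefficients with $|\alpha^{cc'}_{kl}|\lesssim1/\nu_c$ such that, up to a negligible error,*

$$
w_j(x)=\sum_{k,l=0}^r\alpha^{cc'}_{kl}\,t(x)^kt_j^l\qquad(x\in c,\ j\in c'). \tag{A·2}
$$

*All other weights $w_j(x)$ are negligible. Let $w_{ij}$ be the right-hand side of (A·2) at $x=X_i$, with $w_{ij}=0$ if $j$ lies in no neighbour. Then $m\lesssim\sum_{i\in\mathcal I}\sum_jw_{ij}^2$.*

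*Proof.* Let $F(u)$ be any of $W(u)$, $uW(u)$ and $u^2W(u)$. It is negligible for $|u|\geqslant(\log n)/2$. For $|u|\leqslant\log n$ we have $|F^{(k)}(u)|\leqslant C^{k+1}(k!)^A\log^2n$.

For $x\in c$ and $j\in c'$, write $u_j=u_0+\Delta\{t_j-t(x)\}/(2h_1)$, where $u_0$ depends only on the two cells. Let $F_{c'}(t,t')$ be the Taylor polynomial of $F$ of degree $r$ about $u_0$, evaluated at $u_0+\Delta(t'-t)/(2h_1)$. For complex $|t|,|t'|\leqslant2$, its $k$th term is at most $C(2C\delta k^{A-1})^k\log^2n$. Choose $C_1$ so that $2C\delta(r+1)^{A-1}\leqslant(\log n)^{-A-3}$. Then the Taylor remainder at real arguments is negligible, and $F_{c'}(t,t')-F(u_0)=O\{(\log n)^{-A-1}\}$ on the polydisc.

In $S(x)$, replace each $F(u_j)$ by $F_{c'}(t,t_j)$ if $j\in c'\sim c$, and by zero otherwise. The resulting matrix polynomial $\tilde S(t)$ differs negligibly from $S(x)$ at $t=t(x)$. For complex $|t|\leqslant2$ it differs from $S(x_c)$ by $O\{\nu_c(\log n)^{-A-1}\}$. By (3·2), its inverse has norm at most $2(\log n)^A/\nu_c$.

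Making the same replacements in (2·1) therefore gives a function of $(t,t')$ that is holomorphic and $\lesssim1/\nu_c$ on the polydisc. By Cauchy's inequality its Taylor coefficients are $\lesssim2^{-k-l}/\nu_c$, and truncation gives (A·2). The bound on the inverse also shows that the remaining weights are negligible.

Since the weights sum to one, $\sum_jw_{ij}^2\geqslant1/(2\nu_c)$ for $i\in c$. Call an active cell $c$ good if no inner cell within distance $h_1\log n$ of it has more than $2n_c$ points. For a good cell $\nu^\circ(x_c)\lesssim n_c$, so $\nu_c\lesssim n_c$ by (3·2). Hence the number of good cells is $\lesssim\sum_{i,j}w_{ij}^2$. From any other active cell we can step to a cell with more than twice as many points, and after at most $\log_2n$ steps we reach a good cell. Each good cell is reached from $\lesssim1$ cells, which proves the last assertion. □

Let $\mathcal G$ be the set of centres of the balls in Condition 2, and let $\bar g_j\in\mathcal G$ be within $\tau$ of $g_j$. Let $\bar r$ be $r+1$ times a nonrandom bound on the number of neighbours plus two, so that $\bar r\lesssim1$. Call a function *elementary* if it lies in the span of at most $\bar r$ members of $\mathcal G\cup\mathcal K\mathcal G$. The logarithm of the number of these spans is $\lesssim1$. Put $E_{c,k}=\sum_{j\in c}t_j^k\varepsilon_j$.

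**Lemma 3.** *With probability at least $1-\tau$, the following hold for all cells $c,c'$ of a common length, all $0\leqslant k,l\leqslant r$, and all $h_2\leqslant\min(n^A,1/M)$ in the grid $n^{-A}+\tau\{0,1,\ldots\}$.*

(a) *We have $\|E_{c,k}\|\lesssim(n_c/h_2)^{1/2}$ and $\|E_{c,k}\|_\infty\lesssim n_c^{1/2}/h_2$. The same bounds hold for the partial sums of $E_{c,k}$ in time order.*

(b) *For elementary $\phi$, $|\langle E_{c,k},\phi\rangle|\lesssim\{(Mn_c)^{1/2}+h_2^{-1/2}\}\|\phi\|$.*

(c) *With $\nu=n_c+n_{c'}$ and sums over $i\in c$, $j\in c'$, $i\neq j$,*

$$
\Big|\sum t_i^kt_j^l\,\xi_i(\varepsilon_j)\Big|+\Big|\sum t_i^kt_j^l\,\langle\varepsilon_i,\varepsilon_j\rangle\Big|\lesssim\nu(M/h_2)^{1/2}+\nu^{1/2}/h_2 .
$$

(d) *Let $\psi_0,\ldots,\psi_r$ have norms at most $n^A$ and lie in a common span of at most $\bar r$ members of $\mathcal G$. Put $\phi_i=\sum_kt_i^k\mathcal K\psi_k-g_i$. Then*

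$$
\Big|\sum_{i\in c}\xi_i(\phi_i)\Big|\lesssim\Big(M\sum_{i\in c}\|\phi_i\|^2\Big)^{1/2}+M+h_2^{-1/2}\max_k\|\psi_k\| .
$$

*Proof.* Each family used below is nonrandom and has logarithmic size $\lesssim1$. The total exceptional probability is $O(n\tau^2)$, which is less than $\tau$.

For (a), use (A·1) in the Sobolev space with squared norm $\|\phi\|^2+h_2^2\|\phi'\|^2$. In this space $K_{h_2}(y-\cdot)$ has norm $Ch_2^{-1/2}$. The supremum bound follows from $\|\phi\|_\infty^2\leqslant\|\phi\|\,\|\phi'\|$.

For (b), take an orthonormal basis of each span, and apply (A·1) to $\sum_{j\in c}t_j^k\xi_j(\mathcal K\phi)$ for each basis element $\phi$. The Cauchy–Schwarz inequality extends the bound to the span, at the cost of a factor $\bar r^{1/2}$.

For (c), symmetry allows us to consider only $j<i$. The terms with $j\leqslant i-q$ sum to $\sum_{i\in c}t_i^k\xi_i(\Phi_i)$, where $\Phi_i$ is the partial sum of $E_{c',l}$ up to time $i-q$, or its image under $\mathcal K$. By (A·1) and (a), this has the required size.

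For $i-q<j<i$, use $|\xi_i(\varepsilon_j)|\leqslant K_{h_2}(Y_i-Y_j)+2M$, and the same bound for $|\langle\varepsilon_i,\varepsilon_j\rangle|$ with $K*K$ in place of $K$. The kernel terms lie in $[0,C/h_2]$, and by Condition 1(i) have conditional means at most $M$. Lemma 1, applied at each lag, bounds the total by $\lesssim M\nu+(M\nu/h_2)^{1/2}+1/h_2$. This suffices because $Mh_2\leqslant1$.

For (d), apply (A·1) with the $\psi_k$ ranging over a $\tau$-net of the ball of radius $n^A$ in each span. There are at most $(3n^A/\tau)^{\bar r(r+1)}$ choices per span. Moving to the nearest point of the net changes $\phi_i$ negligibly in the $L^2$ and supremum norms. □

*Proof of Theorem* 1. We work on the event of Lemma 3, and first take $h_2$ in the grid. Put

$$
\eta_0=(Mh_2)^{1/2}+N(h_1)^{-1/2},\qquad V=m/h_2,\qquad\gamma=\{n\zeta(h_1)/h_2\}^{1/2}.
$$

By enlarging the constant in the theorem, we may assume that $\eta_0$ is smaller than any given power of $1/\log n$.

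For $i\in\mathcal I$ write $\hat g_i=\hat g_h(\cdot|X_i)$ and $\hat g_{-i}=\hat g_{h,-i}(\cdot|X_i)$. Then $\hat g_i-g_i=B_i+\mathcal E_i$, where

$$
B_i=\mathcal K\mu_i-g_i,\qquad\mu_i=\sum_jw_{ij}g_j,\qquad \mathcal E_i=\sum_jw_{ij}\varepsilon_j .
$$

Let $\beta_c^2=\sum_{i\in c}\|B_i\|^2$ and $\beta^2=\sum_c\beta_c^2$, sums over $c$ being over active cells. By (A·2), for $i\in c$,

$$
\mathcal E_i=\sum_{c'\sim c}\sum_{k,l}\alpha_{kl}^{cc'}t_i^kE_{c',l},\qquad\mu_i=\sum_kt_i^k\mu_{c,k},\qquad\|\mu_{c,k}\|\lesssim M^{1/2}, \tag{A·3}
$$

where $\mu_{c,k}=\sum_{c'\sim c}\sum_l\sum_{j\in c'}\alpha^{cc'}_{kl}t_j^lg_j$ does not depend on $i$.

*Step* 1: *Reduction to the bias term.* For $i\in c$ we have $|H_i|\lesssim1/\nu_c$. Hence $|H_i|\leqslant1/2$ and $\sum_i|H_i|\lesssim m$. Also $\|\mu_i\|_\infty\lesssim M\leqslant\eta_0/h_2$, and Lemma 3(a) gives $\|\mathcal E_i\|_\infty\lesssim\eta_0/h_2$. By (2·2), both $\hat g_i$ and $\hat g_{-i}$ have supremum norm $\lesssim\eta_0/h_2$, and

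$$
\int|\hat g_i-\hat g_{-i}|=|H_i|\int|K^{(i)}-\hat g_{-i}|\lesssim|H_i| .
$$

It follows that $n|\mathrm{CV}-\mathrm{CV}^*|\lesssim\eta_0V$.

Expanding the squares gives

$$
n(\mathrm{CV}^*-T_n-\mathrm{ASE})=-2\sum_{i\in\mathcal I}\{\hat g_{-i}(Y_i)-\langle\hat g_i,g_i\rangle-\xi_i(g_i)\}.
$$

By (2·2), the term in braces equals

$$
\xi_i(B_i)+\sum_{j\neq i}w_{ij}\xi_i(\varepsilon_j)+H_i\{\hat g_{-i}(Y_i)-\langle K^{(i)},g_i\rangle-\xi_i(\mathcal Kg_i)\}.
$$

The last part has modulus $\lesssim|H_i|\eta_0/h_2$. By (A·2) and Lemma 3(c), the sum of the middle part over $i\in c$ has modulus

$$
\lesssim\nu_c^{-1}\{\nu_c(M/h_2)^{1/2}+\nu_c^{1/2}/h_2\}\leqslant\eta_0/h_2 .
$$

Thus, for either criterion,

$$
\Big|n(\mathrm{CV}-T_n-\mathrm{ASE})+2\sum_{i\in\mathcal I}\xi_i(B_i)\Big|\lesssim\eta_0V. \tag{A·4}
$$

So far we have not used the covering condition.

*Step* 2: *Small bias implies low dimension.* Deshpande et al. (2006) proved that every matrix has $k$ rows whose span approximates it, in squared Frobenius norm, within a factor $k+1$ of the best approximation of rank $k$. Equivalently, given vectors $v_j$ and a subspace $U$ of dimension at most $k$, some $k$ or fewer of the $v_j$ span a space $U'$ with

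$$
\sum_j\mathrm{dist}(v_j,U')^2\leqslant(k+1)\sum_j\mathrm{dist}(v_j,U)^2 .
$$

For $i\in c$, (A·3) shows that $\bar g_i$ is within $\|B_i\|$ of the span of $\mathcal K\mu_{c,0},\ldots,\mathcal K\mu_{c,r}$. Hence at most $r+1$ members of $\mathcal G$ span a space $U_c$ for which the distances $\rho_i=\mathrm{dist}(\bar g_i,U_c)$ satisfy $\sum_{i\in c}\rho_i^2\lesssim\beta_c^2$. Similarly, at most $r+1$ members span a space $U_{\mathcal O}$ for which $\rho_j=\mathrm{dist}(\bar g_j,U_{\mathcal O})$ satisfies $\sum_{j\in\mathcal O}\rho_j^2\lesssim n\zeta$.

Let $P_c$ be the orthogonal projection onto the sum of $U_{\mathcal O}$ and the spaces $U_{c'}$ of the active neighbours of $c$. For $j\in c'\sim c$, the function $\chi_j=(1-P_c)\bar g_j$ has norm at most $\rho_j$. Both $\chi_j$ and $\mathcal K\chi_j$ are elementary.

Put $R_c^2=\sum_{c'\sim c}\sum_{j\in c'}\rho_j^2$, so that $\sum_{c'\sim c}\sum_{j\in c'}\rho_j\leqslant\nu_c^{1/2}R_c$. Only $\lesssim1$ active cells have a neighbour that is not inner. Therefore

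$$
h_2^{-1/2}\sum_c(\beta_c+R_c)\lesssim\beta V^{1/2}+\gamma\leqslant\beta^2+V+\gamma. \tag{A·5}
$$

For $i\in c$ we now write

$$
B_i=\phi_i+\sum_jw_{ij}\mathcal K\chi_j,\qquad\phi_i=\mathcal KP_c\mu_i-g_i. \tag{A·6}
$$

The sum over $j$ has norm $\lesssim\nu_c^{-1/2}R_c$. Since $n_c\leqslant\nu_c$, we obtain $(\sum_{i\in c}\|\phi_i\|^2)^{1/2}\lesssim\beta_c+R_c$.

*Step* 3: *The two cross terms.* Lemma 3(d), with $\psi_k=P_c\mu_{c,k}$, gives

$$
\Big|\sum_{i\in c}\xi_i(\phi_i)\Big|\lesssim\eta_0h_2^{-1/2}(\beta_c+R_c)+\eta_0/h_2 .
$$

By (A·2) and Lemma 3(b),

$$
\begin{aligned}
\Big|\sum_{i\in c}\sum_jw_{ij}\xi_i(\mathcal K\chi_j)\Big|
&=\Big|\sum_{c'\sim c}\sum_{j\in c'}\sum_{k,l}\alpha^{cc'}_{kl}t_j^l\langle E_{c,k},\chi_j\rangle\Big|\\
&\lesssim\nu_c^{-1}\{(M\nu_c)^{1/2}+h_2^{-1/2}\}\,\nu_c^{1/2}R_c\leqslant\eta_0h_2^{-1/2}R_c .
\end{aligned}
$$

Next, (A·3) and Lemma 3(b) give $|\langle\mathcal E_i,\phi\rangle|\lesssim\eta_0(\nu_ch_2)^{-1/2}\|\phi\|$ for $i\in c$ and elementary $\phi$. In (A·6), each $\mathcal K\chi_j$ is elementary, and so is $\phi_i$ once $g_i$ is replaced by $\bar g_i$. Hence

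$$
\sum_{i\in c}|\langle\mathcal E_i,B_i\rangle|\lesssim\eta_0(\nu_ch_2)^{-1/2}\sum_{i\in c}(\|\phi_i\|+\nu_c^{-1/2}R_c)\lesssim\eta_0h_2^{-1/2}(\beta_c+R_c).
$$

Summing over cells and using (A·5), we find that

$$
\Big|\sum_{i\in\mathcal I}\xi_i(B_i)\Big|+\sum_{i\in\mathcal I}|\langle\mathcal E_i,B_i\rangle|\lesssim\eta_0(\beta^2+V+\gamma). \tag{A·7}
$$

*Step* 4: *A lower bound for the loss.* We have

$$
\|\mathcal E_i\|^2=\sum_jw_{ij}^2\|\varepsilon_j\|^2+\sum_{j\neq j'}w_{ij}w_{ij'}\langle\varepsilon_j,\varepsilon_{j'}\rangle .
$$

Here $\|\varepsilon_j\|^2\geqslant\|K\|^2/h_2-2M\geqslant\|K\|^2/(2h_2)$. By (A·2) and Lemma 3(c), the second sum has modulus $\lesssim\eta_0/(\nu_ch_2)$ for $i\in c$. The last part of Lemma 2 and (A·7) now give, for some $1\leqslant\Lambda\lesssim1$,

$$
n\,\mathrm{ASE}=\beta^2+2\sum_i\langle\mathcal E_i,B_i\rangle+\sum_i\|\mathcal E_i\|^2\geqslant\beta^2+V/\Lambda-\Lambda\eta_0(\beta^2+V+\gamma).
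$$

When $\eta_0\leqslant1/(2\Lambda^2)$, this implies that $\beta^2+V\lesssim n\,\mathrm{ASE}+\eta_0\gamma$. Together with (A·4) and (A·7), we obtain

$$
n|\mathrm{CV}-T_n-\mathrm{ASE}|\lesssim\eta_0(n\,\mathrm{ASE}+\gamma),\qquad V\lesssim n\,\mathrm{ASE}+\eta_0\gamma. \tag{A·8}
$$

For general $h_2$, round down to the grid. Since $|\partial K_{h_2}(y)/\partial h_2|\leqslant C/h_2^2$ and $\sum_j|w_j(X_i)|\lesssim1$, the criteria and the loss change negligibly. The quantities $\eta_0$, $V$ and $\gamma$ change by factors of at most two. Thus (A·8) holds for all $h_2$, which proves (3·3).

If $\zeta=0$, then for every $h\in\mathcal H$,

$$
(1-\bar\eta)\mathrm{ASE}(\hat h)\leqslant\mathrm{CV}(\hat h)-T_n\leqslant\mathrm{CV}(h)-T_n\leqslant(1+\bar\eta)\mathrm{ASE}(h),
$$

which is (3·4). □

*Proof of Theorem* 2. Constants may now depend on the fixed model. By the Borel–Cantelli lemma, the conclusions of Lemmas 1 and 3 hold almost surely for all large $n$. Let $F_n=\sum_if_i$, which is of exact order $n_0$ on $J_0$, and put $\bar n=n_0\Delta$. For a function $\psi$ on a cell $c\subset J_0$, write

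$$
\mathbb D\psi=\sum_{X_i\in c}\psi(X_i)-\int_c\psi F_n .
$$

For nonrandom families of such functions, Lemma 1 gives

$$
\|\mathbb D\psi\|\lesssim\Big(n_0\int_c\|\psi\|^2\Big)^{1/2}+\sup_c\|\psi\|. \tag{A·9}
$$

We first check stability. Taking $\psi=1$ shows that, when the constant defining $\mathcal H_n$ is large, every such cell contains a number of points of exact order $\bar n$. Hence $\nu(x)=O(n_0h_1\log n)$ on $[a,b]$.

Choose $u^*\leqslant1/2$ with $W\geqslant W(0)/2$ on $[-u^*,u^*]$. For $x\in[a,b]$, one of the intervals $[x-u^*h_1,x]$ and $[x,x+u^*h_1]$ lies in $[a,b]$. Its first and last thirds each contain a number of points of order $n_0h_1$. A nonzero linear function cannot vanish in both thirds, so by compactness $\lambda_{\min}\{S(x)\}$ is at least of order $n_0h_1$. The same is true of $\nu^\circ(x)$.

Thus every $h_1$ in the range is stable, $N(h_1)$ is at least of order $n_0h_1$, and $V\geqslant(b-a)/(h_1h_2)$. In particular, $\eta_0$ can be made uniformly smaller than any given power of $1/\log n$.

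In case (i), $\gamma=0$. In case (ii), the span of the coefficients of the two polynomials gives $n\zeta\lesssim n_0h_1^{2s+1}\leqslant h_1^{-2}$, so that $\gamma\lesssim V$. In both cases (A·8) yields $V+\gamma\lesssim n\,\mathrm{ASE}$ and

$$
\sup_{\mathcal H_n}|\mathrm{CV}-T_n-\mathrm{ASE}|/\mathrm{ASE}\to0 .
$$

This proves the assertion about ASE.

It remains to compare the two losses. On an inner cell $c$, let $\pi_0,\ldots,\pi_r$ be the Legendre polynomials, orthonormal for the uniform distribution on $c$, so that $|\pi_k|\lesssim1$. By Lemma 2, $\hat g_h(\cdot|x)$ is a polynomial in $x$ of degree at most $r$ on $c$. Therefore

$$
e(x)=\hat g_h(\cdot|x)-g(\cdot|x)=\sum_k\pi_k(x)\theta_k+\varrho(x),
$$

where $\theta_k\in L^2(\mathbb R)$ and $-\varrho$ is the residual from projecting $x\mapsto g(\cdot|x)$ onto these polynomials. The function $\varrho$ is nonrandom, and $\|\varrho(x)\|\lesssim M^{1/2}$.

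Put $Q^2=\sum_k\|\theta_k\|^2$ and $P^2=\Delta^{-1}\int_c\|\varrho\|^2$. By orthogonality, $L_c^2=\bar n(P^2+Q^2)$ is of the same order as $\int_c\|e\|^2F_n$. Applying (A·9) to $\pi_k\pi_l$, $\pi_k\varrho$ and $\|\varrho\|^2$ gives

$$
\begin{aligned}
|\mathbb D(\|e\|^2)|&\lesssim\bar n^{1/2}Q^2+Q(\bar n^{1/2}P+M^{1/2})+(M\bar n)^{1/2}P+M\\
&\lesssim\bar n^{-1/2}L_c^2+M^{1/2}L_c+M\lesssim\eta_0(L_c^2+1/h_2),
\end{aligned}
$$

where we used $N(h_1)\lesssim\bar n$. Sum over the inner cells and use $V\lesssim n\,\mathrm{ASE}$. This shows that $n\,\mathrm{ASE}/\int_a^b\|e\|^2F_n\to1$ uniformly on $\mathcal H_n$. Since $F_n/(n_0f)\to1$ uniformly, $n\,\mathrm{ASE}/(n_0\,\mathrm{ISE})\to1$ uniformly, and the proof is complete. □

*Proof of* (4·1). The design is negligibly close to a two-point design, for which the local line passes through the two group means. Hence $w_{ij}=2/n$ within each of the groups $\{i\leqslant2k\}$ and $\{i>2k\}$, and $w_{ij}=0$ between them. Also $m=2$.

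Let $\varphi$ be the standard normal density, $\tilde\varphi$ the density of the responses with $k<i\leqslant2k$, and $\bar\varepsilon=k^{-1}\sum_{i\leqslant k}\varepsilon_i$. Parts (a) and (c) of Lemma 3 do not use the covering condition. They show that $\|\bar\varepsilon\|_\infty\to0$ in probability, so that $\tilde\varphi=\mathcal K\varphi+\bar\varepsilon$ with probability tending to one, and that

$$
k\|\bar\varepsilon\|^2=\{\|K\|^2+o_P(1)\}/h_2 .
$$

Since $\|\mathcal K\varphi-\varphi\|^2=O(h_2^4)=O\{1/(nh_2)\}$, the few distinct values of $\|B_i\|^2$ and $\|\mathcal E_i\|^2$ are all $O_P\{1/(nh_2)\}$. This gives the first part of (4·1).

For $i>k$, $B_i$ is determined by the first $k$ pairs, so $\sum_{i>k}\xi_i(B_i)=O_P(h_2^{-1/2})$. For $i\leqslant k$, $B_i=\mathcal K\varphi-\varphi+\mathcal K(\tilde\varphi-\varphi)/2$, and $\tilde\varphi-\varphi=\bar\varepsilon+\mathcal K\varphi-\varphi$. The nonrandom parts again contribute $O_P(h_2^{-1/2})$, so

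$$
\sum_{i\leqslant k}\xi_i(B_i)=\tfrac12k\|\bar\varepsilon\|^2+O_P(h_2^{-1/2}).
$$

The second part of (4·1) now follows from (A·4). □
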